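# Adjusted least squares fitting of analytic hypersurfaces: a polynomial rate for almost every hypersurface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a real-analytic hypersurface from $N$ points corrupted by Gaussian noise of fixed, unknown variance. In the worst case, no estimator converges at a polynomial rate. We prove that this worst case is exceptional in the sense of measure. For almost every choice of the Taylor coefficients of its equation, the hypersurface can be recovered with Hausdorff error $N^{-1/4+o(1)}$, and the noise variance with error $N^{-1/2+o(1)}$. The exponents do not depend on the dimension, the noise level or the radius of analyticity, and the exponent $1/4$ is optimal. The method is adjusted least squares with a slowly growing degree and a ridge term. The proof rests on a new approximation theorem: almost every analytic hypersurface can be approximated to accuracy $e^{-n}$, in a nondegenerate way, by algebraic hypersurfaces of degree $n^{\gamma}$ with $\gamma<1$.

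## 1. Introduction

Write the points of $\mathbb R^q$, $q\ge2$, as $d=(x,y)$, where $x\in\mathbb R^p$ and $p=q-1$. An analytic hypersurface in Weierstrass form is the zero set of a power series

$$R_\theta(d)=y^r+\sum_{l=0}^{r-1}\sum_{\alpha\in\mathbb Z_+^p}\theta_{\alpha,l}\,x^\alpha y^l \tag{1}$$

with bounded coefficients. After an affine change of coordinates, every algebraic hypersurface has this form, and every analytic hypersurface has it locally. For $r=1$, (1) describes the graph of an analytic function. For $r\ge2$ it also describes closed curves and surfaces.

The fitting problem is to recover the hypersurface from the points

$$d^{(j)}=\overline d^{(j)}+\widetilde d^{(j)},\qquad j=1,\dots,N. \tag{2}$$

Here $R_{\overline\theta}(\overline d^{(j)})=0$, and the errors $\widetilde d^{(j)}$ are independent with distribution $\mathcal N(0,\overline\sigma^2I_q)$. The true points, the coefficients $\overline\theta$ and the noise level $\overline\sigma>0$ are unknown.

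If (1) is a polynomial of known degree, the problem is solved by *adjusted least squares* (ALS). This method removes the bias from the moment matrix of the data and takes a null vector of the result. It was introduced for quadrics by Kukush, Markovsky and Van Huffel [2], and extended to higher degrees by Shklyar and by Markovsky. Usevich and Markovsky [1] review these results and determine the structure and invariance properties of the estimator. They also propose ALS as a fitting method for general use. For a known noise covariance, González-Sanz, Mordant, Samperio and Sen [3] estimate algebraic sets of any codimension at nearly parametric rates.

Without a finite equation, fitting becomes a deconvolution problem, and the known rates are very slow. They are logarithmic for regression functions of finite smoothness [4], for smooth manifolds and supports [5, 6], and for the noise variance when the signal is unrestricted [7]. Analyticity has so far helped little. With Gaussian errors, the rates of Comte and Taupin [8] for functions analytic in a strip are slower than every power of $N$. Their polynomial rates need entire functions and an entire design density. Unbiased estimation of a function of a Gaussian mean also needs an entire function [9]. The series (1), however, is in general not entire.

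Truncating (1) does not help either. Accuracy $N^{-c}$ requires a degree $k$ of order $\log N$. The errors of the adjusted moments grow like $N^{-1/2}e^{Ck\log k}$, and at this degree they exceed every power of $N$.

**Contribution of the paper.** We show that ALS nevertheless attains a polynomial rate for almost every $\overline\theta$. Typically, some implicit equation of degree $(\log N)^\gamma$, $\gamma<1$, is far more accurate than the truncated series of that degree (Theorem 1). With a ridge term, the ALS equation for unknown variance finds an accurate equation automatically (Theorem 2). The same adjusted matrix then removes the spurious branches (Theorem 3). No smoothness of the distribution of the true points is needed. Theorem 4 shows, already for $r=1$ and in every dimension, that the exponent $1/4$ cannot be improved and that "almost every" cannot be replaced by "every".

Several ingredients come from earlier work. Auxiliary polynomials that are very small on an analytic curve are classical in Diophantine geometry, see Bombieri and Pila [10]. G. Comte and Yomdin [11] estimate related determinants for random power series in order to count zeros. What has to be added here is a lower bound on the *gradient* of the auxiliary polynomial. Without it, the polynomial does not locate the hypersurface. Recovering a support from a Christoffel function follows [12, 13], and moment matching is a standard source of lower bounds [14].

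Section 2 defines the model and the estimators. Section 3 proves the approximation theorem. Sections 4 and 5 contain the upper and the lower bounds.

## 2. Main notation and background

We identify a polynomial $P$ with its vector of coefficients and denote the Euclidean norm of that vector by $\|P\|$. Positive constants $c,C$ may change from line to line. They may depend on the fixed hypersurface and the other fixed parameters, but not on $n$ or $N$. The Hausdorff distance is denoted by $d_H$.

### 2.1. Analytic hypersurfaces and true points

Fix $r\ge1$, $\kappa>0$ and $0<\rho<1$. Let $\mathcal C$ be the cube of all arrays $\theta$ with $|\theta_{\alpha,l}|\le\kappa$. It is compact in the product topology. Let $\pi$ be the probability measure on $\mathcal C$ under which the coefficients are independent and uniform. The series (1) converges for $x$ in the open unit polydisc. We put

$$I=[-\rho,\rho]^p,\qquad M_\theta=\{d\in I\times\mathbb R: R_\theta(d)=0\}.$$

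The sets $M_\theta$ are compact and uniformly bounded.

**Definition 1.** A parameter $\theta$ is *regular* if $M_\theta$ is nonempty and connected, $\nabla R_\theta\neq0$ on $M_\theta$, and $\partial_yR_\theta\ne0$ at the points of $M_\theta$ with $x\in\partial I$.

For regular $\theta$, the implicit function theorem gives finitely many closed boxes in $I\times\mathbb R$ whose relative interiors cover $M_\theta$. In the $i$-th box, $M_\theta$ is a graph in a coordinate direction $e_i$, and $\partial_{e_i}R_\theta\neq0$. We parametrize this graph by a *chart* $g_i:J_i\to M_\theta$, where $J_i\subset\mathbb R^p$ is a box. The chart extends holomorphically to a complex neighbourhood $\Omega_i$ of $J_i$. By Rouché's theorem, for $\theta'$ near $\theta$,

$$M_{\theta'}=\bigcup_i\,(g_i+\psi_ie_i)(J_i), \tag{3}$$

where the $\psi_i$ are holomorphic on $\Omega_i$ and tend to zero uniformly as $\theta'\to\theta$. In particular, the regular parameters form an open set.

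**Example 1.** For $r=1$, every $\theta$ is regular, and (2) is nonparametric regression with errors in variables. For $r=2$ and $\kappa\ge1$, the sphere $y^2+|x|^2=\rho^2/4$ is regular. Hence closed analytic hypersurfaces form a set of positive $\pi$-measure.

Throughout, $M=M_{\overline\theta}$. The true points are deterministic points of $M$, and $\langle F\rangle$ denotes the average of $F$ over them.

**Assumption 1.** There is a $c_0$ such that, for all large $N$, every ball of radius $(\log N)^{-3}$ centred on $M$ contains at least $N(\log N)^{-c_0}$ true points.

By Chernoff's inequality and a covering argument, this holds almost surely for independent points whose density on $M$ is bounded away from zero.

### 2.2. ALS estimator with a ridge term

For $N\ge16$, put

$$k=\Big\lceil\frac{\log N}{(\log\log N)^2}\Big\rceil,\qquad \omega=N^{1/\sqrt{\log\log N}},\qquad \eta=\omega N^{-1/2}. \tag{4}$$

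Let $\phi(d)$ be the vector of all monomials of degree at most $k$. On polynomials, Gaussian deconvolution is the operator $e^{-\sigma^2\Delta/2}$, where $\Delta$ is the Laplacian. The adjusted matrix of [1], divided by $N$, and its quadratic form are

$$\Psi_\sigma=\frac1N\sum_{j=1}^N\big(e^{-\sigma^2\Delta/2}\phi\phi^\top\big)(d^{(j)}),\qquad Q_\sigma(P)=P^\top\Psi_\sigma P .$$

**Definition 2.** The estimator $\widehat\sigma$ is the smallest $\sigma\ge0$ such that

$$\lambda_{\min}(\Psi_\sigma)=-\eta, \tag{5}$$

and the fitted polynomial $\widehat P$ is a corresponding unit eigenvector.

A solution exists, because $\Psi_0$ is positive semidefinite and $Q_\sigma(y)=Q_0(y)-\sigma^2$. With $\eta=0$, this would be the estimator for unknown variance in [1]. As there, (5) is a polynomial eigenvalue problem. Its size is polylogarithmic in $N$.

We also use the reciprocal of a regularized Christoffel function,

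$$\Lambda(d)=\phi(d)^\top(\Psi_{\widehat\sigma}+\omega\eta\,\mathrm{Id})^{-1}\phi(d)=\max_{P\ne0,\ \deg P\le k}\frac{P(d)^2}{Q_{\widehat\sigma}(P)+\omega\eta\|P\|^2}. \tag{6}$$

### 2.3. Two inequalities for analytic functions

The following inequalities of Markov and Remez type are standard. We include the arguments for completeness.

**Lemma 1.** *Let $J\subset\mathbb R^p$ be a box. Let $F$ be holomorphic, with $|F|\le1$, on a fixed complex neighbourhood of $J$, and let $a\ge1$.*

1. *If $\sup_J|F|\le h$ and $h\ge e^{-a}$, then $\sup_J|\nabla F|\le Ca^2h$.*
2. *If $\sup_J|F|\ge e^{-a}$, then $\sup_E|F|\ge(c\operatorname{vol}E)^{Ca}$ for every $E\subset J$ of positive measure.*

*Proof.* The Chebyshev series of $F$, truncated at degree $\lceil Ca\rceil$, approximates $F$ and $\nabla F$ on $J$ within $e^{-a}$. Markov's inequality for this polynomial gives the first statement.

For the second, we use Cartan's estimate [15, Ch. I, Theorem 11]: if $f$ is holomorphic with $|f|\le1$ on $|z|\le2eR$, $|f(0)|\ge e^{-a}$ and $0<t<1$, then $|f|\ge(ct)^{Ca}$ on $|z|\le R$, outside discs whose radii sum to at most $tR$.

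Take a maximum point of $|F|$ in $J$. By polar coordinates, some ray from this point meets $E$ in a set of length at least $c\operatorname{vol}E$. Restrict $F$ to the complex line through this ray. A bounded number of applications of Cartan's estimate, with fixed small $R$ and $t$, gives an $R$-net of the part of the ray in $J$ on which $|F|\ge e^{-Ca}$. Now apply the estimate at each point of the net, with $t$ a small multiple of $\operatorname{vol}E$. The exceptional discs cannot cover the part of $E$ on the ray. ∎

**Lemma 2.** *Let $\overline\theta$ be regular, $\|P\|\le1$, $h=\sup_M|P|$ and $a\ge\max\{1,\deg P,\log(1/h)\}$.*

1. *There is a ball of radius $ca^{-2}$, centred on $M$, such that $|P|\ge h/2$ on its intersection with $M$.*
2. *For every $E\subset M$ of positive area, $\sup_E|P|\ge(c\operatorname{area}E)^{Ca}$.*

*Proof.* Apply Lemma 1 to the functions $C^{-a}P\circ g_i$. Its first part shows that $P$ is $Ca^2h$-Lipschitz in every chart, which gives statement 1. Its second part, applied to the overlaps of the charts, shows that $\sup_{J_i}|P\circ g_i|\ge e^{-Ca}$ for all $i$, since $M$ is connected. One more application, in a chart containing a fixed fraction of $E$, gives statement 2. ∎

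## 3. Approximation by algebraic hypersurfaces of low degree

### 3.1. The division matrix

Since $R_\theta$ is monic in $y$, every polynomial $P$ has a unique expansion

$$P=V+UR_\theta+ZR_\theta^2,\qquad \deg_yV,\ \deg_yU<r. \tag{7}$$

Here $V,U,Z$ are polynomials in $y$ whose coefficients are holomorphic in the unit polydisc. For $P=1$ we have $(V,U)=(1,0)$. Multiplying $P$ by $x_i$ multiplies $V$ and $U$ by $x_i$. Multiplying $P$ by $y$ acts by

$$(V,U)\mapsto(yV-V_*R_\theta,\ \ V_*+yU-U_*R_\theta), \tag{8}$$

where $V_*$ and $U_*$ are the coefficients of $y^{r-1}$.

Fix $\rho_1\in(\rho,1)$. The map (8) is bounded in the $\ell^1$-norm of the coefficients with weights $\rho_1^{|\alpha|}$. Therefore the parts of $V$ and $U$ of degree at least $n$ in $x$, and their first derivatives, are bounded on $M_\theta$ by

$$C^{1+\deg P}e^{-cn}\|P\|. \tag{9}$$

Let $\mathfrak m=(x_1,\dots,x_p)$. For $n\ge2$, put

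$$s=\lceil n^{1/q}\rceil,\qquad D=(2r+1)s^p=O(n^{p/q}).$$

**Definition 3.** The *division matrix* $T_n(\theta)$ is the matrix, in the monomial bases, of the map $P\mapsto(V,U)\bmod\mathfrak m^n$ on polynomials of degree at most $D$.

This matrix has $\nu=O(n^p)$ rows. By (8), its entries are polynomials in finitely many $\theta_{\alpha,l}$, with integer coefficients and degree at most $D$. Modulo $\mathfrak m^n$, the map (8) has unweighted $\ell^1$-norm $O(n^p)$. Hence

$$\|T_n(\theta)\|\le e^{CD\log n}\qquad\text{for }\theta\in\mathcal C. \tag{10}$$

**Lemma 3.** *The polynomial $\Gamma_n(\theta)=\det\big(T_n(\theta)T_n(\theta)^\top\big)$ is not identically zero.*

*Proof.* It is enough to find one parameter, not necessarily in $\mathcal C$, for which $T_n$ is surjective. Write $x_q=y$ and define

$$t_1=x_1,\qquad t_{i+1}=x_{i+1}-t_i^{\,s}\quad(1\le i\le p).$$

Then $t_1,\dots,t_q$ are polynomial coordinates, $\deg t_i=s^{i-1}$, and $\mathfrak m=(t_1,\dots,t_p)$. Take $R_\theta=t_q^{\,r}$, which has the form (1). The quotient by $(R_\theta^2,\mathfrak m^n)$ has the basis $t^\beta t_q^{\,l}$, where $\beta\in\mathbb Z_+^p$, $|\beta|<n$ and $l<2r$.

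Work modulo $t_q$, and repeatedly replace $t_i^s$ by $x_{i+1}-t_{i+1}$ in $t^\beta$. Each step lowers the degree in $t$. If each $x_i$ has weight $s$ and each $t_i$ has weight $1$, no step increases the weight. We end with a linear combination of products

$$x_2^{j_1}\cdots x_q^{j_p}\,t_1^{b_1}\cdots t_p^{b_p},\qquad b_i<s,\quad j_1+\dots+j_p<n/s\le s^p.$$

Each product has degree at most $2s^p$ in $d$. Thus $t^\beta t_q^{\,l}$ is congruent, modulo $t_q^{\,l+1}$, to a polynomial of degree at most $D$. Descending induction on $l$ proves surjectivity. ∎

### 3.2. Singular values of the division matrix

The degree of $\Gamma_n$ is at most $\ell=2\nu D$.

**Definition 4.** A parameter $\theta\in\mathcal C$ is *typical* if $\Gamma_n(\theta)\ge(\ell n^2)^{-\ell}$ for all large $n$.

**Lemma 4.**

1. *$\pi$-almost every $\theta$ is typical.*
2. *If $\theta$ is typical and $1-q^{-2}<\gamma<1$, then only $o(n^{\gamma p})$ of the $\nu$ singular values of $T_n(\theta)$ are smaller than $e^{-n^\gamma}$.*

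*Proof.* Every nonzero polynomial $\Gamma$ with integer coefficients and degree at most $\ell$ satisfies

$$\pi\{|\Gamma|<t^\ell\}\le\ell t/\kappa,\qquad0<t\le1. \tag{11}$$

This follows by induction on the number of variables. A nonzero integer constant has modulus at least $1$. If $\Gamma$ has degree $j$ in its last variable, its leading coefficient is an integer polynomial of degree at most $\ell-j$ in the other variables. Given those variables, the last one is within $t$ of one of the $j$ roots with probability at most $jt/\kappa$. This proves (11). Taking $t=(\ell n^2)^{-1}$ and using the Borel–Cantelli lemma gives statement 1.

Suppose that $b$ singular values are smaller than $e^{-n^\gamma}$. By (10) and Definition 4,

$$e^{-C\nu D\log n}\le\Gamma_n(\theta)\le e^{-2bn^\gamma}e^{C\nu D\log n}.$$

Hence $b\le Cn^{p+p/q-\gamma}\log n$. The inequality $p+p/q-\gamma<\gamma p$ is equivalent to $\gamma>1-q^{-2}$. ∎

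**Note 1.** The proof of statement 1 uses only the independence of the coefficients and a common bound on their densities. Thus any bounded array becomes typical, almost surely, after an arbitrarily small uniform random perturbation of its entries.

### 3.3. Construction of the approximating polynomials

**Theorem 1.** *Let $\theta$ be regular and typical, and let $1-q^{-2}<\gamma<1$. For all large $n$ there are polynomials $P_n(x,y)$ and $u_n(x)$, of degree at most $n^\gamma$ and norm at most $1$, such that*

$$\sup_{M_\theta}\big(|P_n|+|\nabla P_n-u_n\nabla R_\theta|\big)\le e^{-n},\qquad \sup_{M_\theta}|u_n|\ge e^{-n^\gamma}. \tag{12}$$

*Proof.* Fix $\gamma'\in(1-q^{-2},\gamma)$, and note that $D=o(n^{\gamma'})$.

1. (Choice of the polynomial.) Consider the pairs $(0,u)$, where $u$ is a polynomial in $x$ of degree at most $n^{\gamma'}$. They form a subspace of the target space of $T_n(\theta)$, of dimension at least $cn^{\gamma'p}$. By Lemma 4, this subspace intersects nontrivially the span of the left singular vectors with singular values at least $e^{-n^{\gamma'}}$. So there are $P$ and $u$ with
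$$T_n(\theta)P=(0,u),\qquad \max\{\|P\|,\|u\|\}=1,\qquad\|u\|\ge e^{-n^{\gamma'}}.$$

2. (Upper bound.) On $M_\theta$, (7) gives $P=V$ and $\nabla P=\nabla V+U\nabla R_\theta$. The series $V$ and $U-u$ contain only terms of degree at least $n$ in $x$. By (9), $|P|+|\nabla P-u\nabla R_\theta|\le e^{-c_1n}$ on $M_\theta$, for some $c_1>0$ and all large $n$.

3. (Lower bound.) The derivative $\partial_yR_\theta$ does not vanish identically on $M_\theta$. Otherwise $M_\theta$ would contain a vertical segment, which is impossible for a monic equation. Hence the projection of $M_\theta$ to $\mathbb R^p$ contains a box. On a fixed box, $\sup|u|\ge c^{1+\deg u}\|u\|$, so $\sup_{M_\theta}|u|\ge e^{-Cn^{\gamma'}}$.

Replacing $n$ by $\lceil n/c_1\rceil$ gives (12). ∎

### 3.4. The case of plane curves

For $q=2$, polynomials of low degree control $R_\theta$ at every point. Let $\mathcal I_n$ be the ideal of polynomials $P$ for which $V\equiv0\bmod x^n$ in (7).

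**Lemma 5.** *Let $q=2$, let $\theta$ be typical, and let $3/4<\gamma<1$. Put*

$$E_n(d)=\max\{|P(d)|:P\in\mathcal I_n,\ \deg P\le n^\gamma,\ \|P\|\le1\}.$$

*On every bounded subset of $I\times\mathbb R$, for all large $n$,*

$$|R_\theta(d)|\le e^{n^\gamma}E_n(d)+C\rho^n. \tag{13}$$

*Proof.* Give the quotient $\mathcal A=\mathbb R[x,y]/\mathcal I_n$ the orthonormal basis $x^iy^l$, where $i<n$ and $l<r$. Let $S$ be the quotient map. On polynomials of degree at most $D$, it is the first block row of $T_n(\theta)$. Fix $\gamma'\in(3/4,\gamma)$ and put $b=\lceil n^{\gamma'}\rceil$. By Lemma 4 and interlacing, this block has at most $b$ singular values below $e^{-b}$.

1. (A recurrence.) Let $w$ be a unit linear functional on $\mathcal A$ such that $|w(SP)|\le\varepsilon\|P\|$ whenever $\deg P\le D+b$. Choose $u\in\mathbb R[x]$, with $\deg u\le b$ and $\|u\|=1$, such that the functional $a\mapsto w(ua)$ annihilates the left singular vectors of these small singular values. This imposes at most $b$ conditions on $b+1$ unknowns. We have $|w(uSP)|\le(b+1)\varepsilon\|P\|$ for $\deg P\le D$. Therefore this functional has norm at most $(b+1)e^b\varepsilon$.

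   Fix $l<r$, put $w_i=w(x^iy^l)$, and let $L$ be the left shift of sequences. Then
$$w_i=0\ \ (i\ge n),\qquad|w_i|\le\varepsilon\ \ (i\le b),\qquad\|u(L)(w_i)\|_\infty\le(b+1)e^b\varepsilon.$$

2. (Solving the recurrence.) Write $u$ as a constant times factors $1-\zeta x$ and $x-\zeta$ with $|\zeta|\le1$. The constant has modulus at least $2^{-b}$. A sequence $v$ that vanishes for $i\ge n$ satisfies
$$\|v\|_\infty\le n\|(1-\zeta L)v\|_\infty,\qquad\|v\|_\infty\le|v_0|+n\|(L-\zeta)v\|_\infty.$$
Remove the factors one at a time. Every intermediate sequence has $|v_0|\le2^b\varepsilon$. We obtain $1=\|w\|\le B\varepsilon$, where $B=e^{Cb\log n}$. By duality, $S$ has a right inverse $S^+$ of norm at most $B$, with values of degree at most $D+b$.

3. (Evaluation at a point.) Fix $d=(x_0,y_0)$ and put $\lambda(a)=(S^+a)(d)$. For a basis element $a$, the polynomials
$$1-S^+1,\qquad xS^+a-S^+(xa),\qquad yS^+a-S^+(ya)$$
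belong to $\mathcal I_n$. They have norm at most $CnB$ and degree at most $n^\gamma$. By induction,
$$|\lambda(x^iy^l)-x_0^iy_0^l|\le Cn^2BE_n(d)$$
for all basis monomials and for $y^r$. The truncation of $R_\theta$ to $i<n$ is zero in $\mathcal A$, so its value at $d$ has modulus at most $Cn^3BE_n(d)$. The discarded terms contribute $O(\rho^n)$. ∎

## 4. Convergence rates of the estimators

In this section, $\overline\theta$ is regular and typical, and Assumption 1 holds. By Lemma 4, the results apply to $\pi$-almost every regular parameter. We fix $\gamma\in(1-q^{-2},1)$.

The letter $K$ denotes a quantity of the form $e^{Ck\log k}$, where $C$ may change from line to line. By (4), $K=o(\omega)$ and $\omega=N^{o(1)}$.

Put $A=4(\log N)^{c_0}$. Lemma 2 with $a=\log N$, together with Assumption 1, gives for large $N$

$$\sup_MP^2\le A\langle P^2\rangle+N^{-2}\|P\|^2\qquad\text{whenever }\deg P\le k. \tag{14}$$

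### 4.1. The noise variance and the fitted hypersurface

**Theorem 2.** *For every $\varepsilon>0$, the following statements hold with probability tending to one.*

1. $0<\widehat\sigma^2-\overline\sigma^2\le N^{-1/2+\varepsilon}$.
2. *Every point of $M$, outside a subset of area at most $\varepsilon$, lies within distance $N^{-1/4+\varepsilon}$ of the algebraic hypersurface $\{\widehat P=0\}$.*

*Proof.* We may assume that $\varepsilon<1/6$.

1. (Concentration.) The expectation of $Q_\sigma(P)$ is
$$\overline Q_\sigma(P)=\big\langle e^{(\overline\sigma^2-\sigma^2)\Delta/2}P^2\big\rangle.$$
Let $\deg P\le k$, $\|P\|\le1$ and $\sigma^2\le\overline\sigma^2+1$. On polynomials of degree at most $2k$, the Laplacian has $\ell^1$-norm at most $(2k)^2$, and $\Delta^{k+1}=0$. So the coefficients of $e^{-\sigma^2\Delta/2}P^2$ have absolute sum at most $K$. There are at most $(2k+1)^q$ empirical moments of degree at most $2k$, and each has standard deviation at most $KN^{-1/2}$. By Markov's inequality, with probability tending to one,
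$$|Q_\sigma(P)-\overline Q_\sigma(P)|\le\eta/2\quad\text{for all such }P\text{ and }\sigma. \tag{15}$$
The rest of Section 4 is deterministic on this event.

2. (Expansion in the variance.) Let $\delta=\sigma^2-\overline\sigma^2\in[0,1]$ and $\|P\|\le1$. Then
$$\overline Q_\sigma(P)=\langle P^2\rangle-\delta\langle|\nabla P|^2+P\Delta P\rangle+O(K\delta^2). \tag{16}$$
Since $|\delta P\Delta P|\le\frac12P^2+\frac12\delta^2(\Delta P)^2$, it follows that
$$\tfrac12\langle P^2\rangle-K\delta^2\le\overline Q_\sigma(P)+\delta\langle|\nabla P|^2\rangle\le\tfrac32\langle P^2\rangle+K\delta^2. \tag{17}$$

3. (Location of $\widehat\sigma$.) For $\sigma\le\overline\sigma$, the value $\overline Q_\sigma(P)$ is a Gaussian average of $P^2$, so it is nonnegative. By (15), $\lambda_{\min}(\Psi_\sigma)\ge-\eta/2$. Hence $\widehat\sigma>\overline\sigma$.

   Now take $P_n$ from Theorem 1, with $n=\lceil\log N\rceil$. Its degree is at most $k$, and $\langle P_n^2\rangle\le N^{-2}$. Apply (14) to its partial derivatives. By (12),
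$$G:=\langle|\nabla P_n|^2\rangle\ge e^{-Cn^\gamma}\ge1/K.$$
For $\delta=2\eta/G$, (15) and (17) give
$$Q_\sigma(P_n)\le\tfrac32N^{-2}-2\eta+K\eta^2+\eta/2<-\eta.$$
Since $\|P_n\|\le1$, we have $\lambda_{\min}(\Psi_\sigma)<-\eta$. By continuity,
$$0<\widehat\delta:=\widehat\sigma^2-\overline\sigma^2\le K\eta. \tag{18}$$
This proves statement 1.

4. (Nondegeneracy of $\widehat P$.) We have $Q_{\widehat\sigma}(\widehat P)=-\eta$. By (15), (17) and (18),
$$\widehat\delta\,\langle|\nabla\widehat P|^2\rangle\ge\tfrac12\langle\widehat P^2\rangle+\eta/4 .$$
Hence $\langle|\nabla\widehat P|^2\rangle\ge1/K$ and $\langle\widehat P^2\rangle\le K\eta$. By (14), $\sup_M|\widehat P|\le N^{-1/4+o(1)}$.

   Some polynomial $\partial_i\widehat P/k$ has supremum at least $1/K$ on $M$. Apply Lemma 2 to it with $a=\log K=o(\log N)$. It follows that the subset of $M$ where $|\nabla\widehat P|\le N^{-\varepsilon/2}$ has area at most $\varepsilon$. At any other point $z\in M$, let $v$ be the unit vector along $\nabla\widehat P(z)$. Then
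$$\widehat P(z+tv)=\widehat P(z)+t|\nabla\widehat P(z)|+O(Kt^2)$$
has opposite signs at $t=\pm N^{-1/4+\varepsilon}$. This proves statement 2. ∎

**Note 2.** Many polynomials are tiny on $M$ together with their gradients, for example $P_n^2$. Step 4 shows that the ridge term excludes them. In effect, (5) makes the ratio $\langle P^2\rangle/\langle|\nabla P|^2\rangle$ small. This is Taubin's criterion [16], evaluated at the unobserved true points.

### 4.2. Removal of the spurious branches

The hypersurface $\{\widehat P=0\}$ may have branches far from $M$. The function (6) removes them.

**Theorem 3.** *Let $\widehat M$ be either of the following estimators.*

1. *For $q=2$, the sublevel set $\widehat M=\{d\in I\times\mathbb R:\Lambda(d)\le e^k\}$.*
2. *For any $q$, the hypersurface $\widehat M=M_{\widehat\theta}$. Here $\Theta\subset\mathcal C$ is a compact set of regular parameters containing $\overline\theta$, and $\widehat\theta$ minimizes $\max_{M_\theta}\Lambda$ over $\Theta$.*

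*Then, for every $\varepsilon>0$,*

$$\mathbf P\{d_H(\widehat M,M)\le N^{-1/4+\varepsilon}\}\to1 .$$

A minimizer exists, because the criterion is continuous by (3). For $r=1$ one can take $\Theta=\mathcal C$.

*Proof.*

1. (Bounds on $\Lambda$.) By (15), (16) and (18), $|Q_{\widehat\sigma}(P)-\langle P^2\rangle|\le K\eta\|P\|^2$. So the denominator in (6) lies between $\langle P^2\rangle+\frac12\omega\eta\|P\|^2$ and $\langle P^2\rangle+2\omega\eta\|P\|^2$. By (14), $\Lambda\le A$ on $M$. Moreover, for all $d$ and $\deg P\le k$,
$$|P(d)|\le\Lambda(d)^{1/2}\Big(\sup_M|P|+2\omega N^{-1/4}\|P\|\Big). \tag{19}$$

2. (Plane curves.) Since $A\le e^k$, the first estimator contains $M$. It is uniformly bounded, by (19) with $P=y^k$. Apply Lemma 5 with $n=\lceil C\log N\rceil$ and $C$ large. By (9), the polynomials in the definition of $E_n$ are bounded by $1/N$ on $M$. By (19), $E_n\le N^{-1/4+o(1)}$ on $\widehat M$, and (13) gives the same bound for $|R_{\overline\theta}|$. Finally, the charts show that $\operatorname{dist}(d,M)\le C|R_{\overline\theta}(d)|$ on bounded subsets of $I\times\mathbb R$. This settles the first estimator.

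3. (A coarse bound for the second estimator.) By minimality, $\Lambda\le A$ on $M_{\widehat\theta}$. Hence
$$\sup_{M_{\widehat\theta}}|P|\le A^{1/2}\Big(\sup_M|P|+2\omega N^{-1/4}\|P\|\Big)\qquad\text{for }\deg P\le k. \tag{20}$$
Let $z\in M_{\widehat\theta}$ and $t=\operatorname{dist}(z,M)$. Let $L$ exceed the diameter of the union of all $M_\theta$. The polynomial $P(d)=(1-|d-z|^2/L^2)^{\lfloor k/2\rfloor}$ has norm at most $C^k$. By (20), $1\le A^{1/2}e^{-ckt^2}+o(1)$. Therefore
$$\sup_{z\in M_{\widehat\theta}}\operatorname{dist}(z,M)\le(\log N)^{-1/3}. \tag{21}$$

4. (Reduction to charts.) Suppose that, along some sequence $N\to\infty$, there are parameters $\widehat\theta\in\Theta$ that satisfy (20) and have $d_H(M_{\widehat\theta},M)>N^{-1/4+\varepsilon}$. Passing to a subsequence, let $\widehat\theta\to\theta^*\in\Theta$. By (3) and (21), $M_{\theta^*}\subset M$.

   This subset is relatively open. Indeed, both sets are $p$-dimensional manifolds over the interior of $I$, and near their points over $\partial I$ both are graphs over a relative neighbourhood in $I$. Since $M$ is connected, $M_{\theta^*}=M$.

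   Represent $M_{\widehat\theta}$ by (3), using the charts at $\theta^*$, and put $h=\max_i\sup_{J_i}|\psi_i|$. The directions $e_i$ are transversal to $M$, so $|\partial_{e_i}R_{\overline\theta}|\ge c$ on $g_i(J_i)$. Hence $|\psi_i|\le C|R_{\overline\theta}(g_i+\psi_ie_i)|$. With (21), this gives
$$N^{-1/4+\varepsilon}<h\le C(\log N)^{-1/3}. \tag{22}$$

5. (The sharp bound.) Put $n=\lceil C_1\log(1/h)\rceil$. By (22), we can fix $C_1\ge2$ such that $A^{1/2}e^{-n}\le h^2$. Also $n\to\infty$ and $n^\gamma\le k$.

   Take a chart in which the maximum $h$ is attained. By Lemma 1, $|\psi_i|\ge h/2$ on a set $E\subset J_i$ of volume at least $cn^{-2p}$. By Lemma 2 and (12), there is a point $z\in g_i(E)$ with
$$|u_n(z)|\ge e^{-Cn^\gamma\log n}=h^{o(1)}.$$
Let $z'=z+\psi_ie_i$ be the corresponding point of $M_{\widehat\theta}$. Taylor's formula and (12) give
$$|P_n(z')|\ge ch|u_n(z)|-2e^{-n}-C^{n^\gamma}h^2\ge h^{1+o(1)}.$$
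On the other hand, (20) gives $|P_n(z')|\le h^2+N^{-1/4+o(1)}$. These two bounds contradict (22). ∎

## 5. Optimality of the results

Let $r=1$, so that $M_\theta$ is the graph of $f(x)=-\sum_\alpha\theta_{\alpha,0}x^\alpha$. We index the model by $f$. Let the true points be independent copies of $(x,f(x))$, where the coordinates of $x$ are independent and have the arcsine distribution $\mu$ on $[-\rho,\rho]$. Assumption 1 holds almost surely, so Theorem 3 applies for $\pi$-almost every $f$.

**Theorem 4.** *Let $\widehat M_N$ be any sequence of estimators. They may use the knowledge of $\overline\sigma$ and $\mu$.*

1. *For every $\varepsilon>0$,*
$$\int\mathbf P_f\{d_H(\widehat M_N,M_f)\le N^{-1/4-\varepsilon}\}\,\pi(df)\to0 .$$
2. *The set of $f$ such that $\mathbf P_f\{d_H(\widehat M_N,M_f)\le N^{-\beta}\}\to1$ for some $\beta>0$ is meagre in $\mathcal C$.*

*Proof.* All functions $f$ below are uniformly bounded and uniformly Lipschitz on $I$. In particular, $d_H(M_f,M_{f'})\ge c\sup_I|f-f'|$.

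1. (Comparison of distributions.) The density $p_f$ of one observation satisfies $p_f\ge cw$, where
$$w(z)=\exp\big(-|z|^2/(2\overline\sigma^2)-C|z|\big).$$
Let $\mathcal H=L^2(dz/w)$, and let $\varphi_m$ be the density of $\mathcal N(m,\overline\sigma^2I_q)$. The map $m\mapsto\varphi_m$ extends to an entire map $\mathbb C^q\to\mathcal H$. Furthermore, $\chi^2(p_{f'},p_f)\le C\|p_{f'}-p_f\|_{\mathcal H}^2$. Thus the total variation distance between the two samples tends to zero whenever
$$\|p_{f'}-p_f\|_{\mathcal H}=o(N^{-1/2}). \tag{23}$$

2. (An almost invisible perturbation.) Take $n=\lceil C\log N\rceil$ with $\rho^{n/2}\le1/N$. Consider the Hankel matrix $\big(\int x_1^{i+j}d\mu\big)_{i,j=0}^n$. Let $\mathcal E$ be the space of polynomials spanned by its eigenvectors with eigenvalues greater than $N^{-1/2}$.

   By counting dimensions, there is a polynomial $v=v(0)+x_1v_1$, with $v_1\in\mathcal E$, that has unit norm in $L^2(\mu)$ and is orthogonal to $\mathcal E$ in $L^2(\mu)$. Split $x_1^j$ into its components in $\mathcal E$ and in the Euclidean complement of $\mathcal E$. This gives
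$$\Big|\int v\,x_1^j\,d\mu\Big|\le N^{-1/4},\qquad j\le n. \tag{24}$$
The Chebyshev expansion of $v$ shows that $|v|\le C\sqrt n$ on $[-\rho,\rho]$. Markov's inequality then gives $|v_1|\le Cn^{5/2}$ there. Since $v_1\in\mathcal E$, we have $\|v_1\|\le Cn^{5/2}N^{1/4}$. So the coefficients of $v$ have absolute sum at most $Cn^3N^{1/4}$.

   Let $|t|\le N^{-1/4-\varepsilon/2}$. The coefficients of $tv$ have absolute sum $o(1)$. Hence the shift $f\mapsto f+tv$ changes $\pi$ by $o(1)$ in total variation.

3. (Effect on the data.) Taylor's formula in $\mathcal H$ gives
$$p_{f+tv}-p_f=t\int v(x_1)W(x_1)\,\mu(dx_1)+O(t^2),$$
where $W(x_1)$ is the average over $x_2,\dots,x_p$ of $\partial\varphi_m/\partial m_q$ at $m=(x,f(x))$. The function $W$ is holomorphic in the unit disc. For each $\rho_1<1$, its $j$-th Taylor coefficient has norm at most $C\rho_1^{-j}$, uniformly in $f\in\mathcal C$.

   Fix $\rho_1\in(\sqrt\rho,1)$ so close to $1$ that $(n+1)\rho_1^{-n}\le N^{\varepsilon/4}$ for large $N$. Use (24) for $j\le n$, and the bound $\rho^j$ for $j>n$. Then
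$$\|p_{f+tv}-p_f\|_{\mathcal H}\le C|t|\big(N^{-1/4+\varepsilon/4}+N^{-1}\big)+Ct^2\le CN^{-1/2-\varepsilon/4}.$$
So (23) holds uniformly in $f$ and $t$.

4. (Proof of statement 1.) Fix an integer $J$, and put $t_j=jN^{-1/4-2\varepsilon/3}$ for $0\le j<J$. Since $\sup_I|v|\ge1$, the events
$$B_j(f)=\{d_H(\widehat M_N,M_{f+t_jv})\le N^{-1/4-\varepsilon}\}$$
are disjoint for large $N$. By steps 2 and 3,
$$\int\mathbf P_f(B_0(f))\,d\pi=\int\mathbf P_{f+t_jv}(B_j(f))\,d\pi+o(1)=\int\mathbf P_f(B_j(f))\,d\pi+o(1).$$
Summing over $j$ bounds the left-hand side by $1/J+o(1)$. Since $J$ is arbitrary, statement 1 follows.

5. (Proof of statement 2.) For rational $\beta>0$ and an integer $N_0$, let $\mathcal F$ be the set of $f\in\mathcal C$ such that
$$\mathbf P_f\{d_H(\widehat M_N,M_f)\le N^{-\beta}\}\ge3/4\quad\text{for all }N\ge N_0.$$
This set is closed, because $M_f$ is continuous in $d_H$ and, for fixed $N$, $\mathbf P_f$ is continuous in total variation. It suffices to show that its interior is empty.

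   Otherwise, the interior contains a polynomial $f$ of some degree $\ell\ge1$ with coefficients in $(-\kappa,\kappa)$. Let $\tau_n$ be the Chebyshev polynomial of degree $n$, and put
$$f_\pm=f\pm(\rho/4)^n\tau_n(x_1/\rho).$$
The coefficients of the perturbation have absolute sum at most $(3/4)^n$. So $f_\pm\in\mathcal F$ for large $n$.

   Every odd power of $\tau_n(x_1/\rho)$ is orthogonal in $L^2(\mu)$ to the polynomials of degree less than $n$. Hence the vectors $(x,f_+(x))$ and $(x,f_-(x))$ have the same moments of degree less than $n/\ell$. Expanding the entire map $m\mapsto\varphi_m$ in its Taylor series gives $\|p_{f_+}-p_{f_-}\|_{\mathcal H}=O(b^{-n})$ for every $b>1$.

   Take $n=\lceil c\log N\rceil$, with $c$ so small that $(\rho/4)^n\ge N^{-\beta/2}$ for large $N$. Then (23) holds for the pair $f_\pm$, while $d_H(M_{f_+},M_{f_-})>2N^{-\beta}$. The two success events are disjoint, so they cannot both have probability at least $3/4$. This is a contradiction. ∎

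## 6. Conclusions

With a growing degree and a ridge term, adjusted least squares becomes a nonparametric method. It leads to the rate $N^{-1/4+o(1)}$ for almost every regular analytic hypersurface of the form (1), at any fixed and unknown noise level. For graphs, this rate is optimal. The graphs that the estimator recovers at a polynomial rate form a set that has full measure and is meagre, as the Diophantine numbers do on the real line.

The results are asymptotic, and the $o(1)$ terms decay slowly. The lower bounds are proved only for $r=1$. For plane curves the estimator needs only linear algebra, whereas for $q\ge3$ the Hausdorff bound uses a minimization over $\Theta$. An extension of Lemma 5 to higher dimensions would remove that step.
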